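\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U_T}
\newcommand{\Ui}{\mathcal U_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Uniqueness of $L^1$-optimal Control for Linear Systems\\ with Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider $L^1$-optimal stabilization of controllable linear systems whose control is bounded and measured in a strictly convex norm. For the $\ell^p$-norm, $1<p<\infty$, a hyperbolic drift guarantees finite horizon uniqueness in all dimensions if and only if $p$ is not a fraction with odd numerator. An invertible drift guarantees it if and only if $p$ is irrational. For semialgebraic norms, it is undecidable whether hyperbolicity guarantees uniqueness.
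\end{abstract}

\section{Introduction}

Minimum fuel controls of a linear system need not be unique, and much of the theory consists in finding conditions which exclude this. For control in a cube and the cost $\int\sum|u_j|\,dt$, such conditions are classical (see \cite{AF,Haj,NQN}). Agrachev and Kazandjian \cite{AK} treated controllable systems $\dot x=Ax+Bu$ with control in the Euclidean ball. With one input, they obtain uniqueness from the test $\det A\ne0$. They observe that this test fails for two inputs, and prove that hyperbolicity of $A$ is enough for any number of inputs, on finite and infinite horizons. Singular extremals of nonlinear systems with the same cost are studied in \cite{ABM,CCC}.

Here we ask how far these results extend when the Euclidean norm is replaced, both in the constraint and in the cost, by another strictly convex norm. For the $\ell^p$-norms, $1<p<\infty$, with no restriction on the dimensions, the answer on finite horizons depends on the arithmetic of $p$. If $p$ is irrational, the determinant test is exact for any number of inputs. If $p$ is a reduced fraction with even numerator, the test fails and hyperbolicity suffices, as for $p=2$. If the numerator is odd, hyperbolicity fails too: we construct hyperbolic systems with infinitely many optimal controls for an open set of initial states. The infinite horizon theorem of \cite{AK} survives for every $p$.

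The reason is that a singular arc produces an entire solution of the Fermat equation $g_1^a+\cdots+g_m^a=1$, where $a$ is the numerator of $p$. This also gives lower bounds on the size of counter-examples; for instance, $p=2$ is the only exponent for which the determinant test fails with two inputs. Finally, we show that there is no effective classification of this kind for semialgebraic norms.

\section{Finite Horizon}

Let $\|\cdot\|$ be a strictly convex norm on $\R^m$ (its unit sphere contains no segments) and let $U$ be its unit ball. We consider the system
$$
\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in U, \eqno (1)
$$
and all pairs $(A,B)$ in this paper satisfy the Kalman rank condition. Let $\U$ be the set of measurable maps $[0,T]\to U$, up to equality almost everywhere. A control $u\in\U$ transfers $x_0$ to the origin in time $T$ if and only if
$$
x_0=-\int_0^Te^{-tA}Bu(t)\,dt. \eqno (2)
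$$
The set of all such $x_0$ is denoted by $\A_T$. The problem is to minimize $J(u)=\int_0^T\|u(t)\|\,dt$ under condition (2). A minimizer exists for any $x_0\in\A_T$, since $\U$ is weak-$*$ compact and $J$ is lower semi-continuous. We say that $(A,B)$ has the {\it uniqueness property} if the minimizer is unique for all $T>0$ and $x_0\in\A_T$.

Co-vectors are written as rows, and $\|\zeta\|_*=\max_{w\in U}\zeta w$ is the dual norm. For $\zeta\ne0$ this maximum is attained at a single point $v(\zeta)$, which depends continuously on $\zeta$. The maximizers of $\zeta w-\|w\|$ on $U$ are:
$$
0\ \text{ if } \|\zeta\|_*<1;\qquad sv(\zeta),\ s\in[0,1],\ \text{ if } \|\zeta\|_*=1;\qquad v(\zeta)\ \text{ if } \|\zeta\|_*>1. \eqno (3)
$$
The {\it switching function} of $\xi\in\R^{n*}$ is $f(t)=\xi e^{-tA}B=(f_1(t),\ldots,f_m(t))$. We call $\xi$ {\it singular} if $\|f(t)\|_*=1$ on a subset of $\R$ of positive measure. The following is the usual normality argument (compare \cite[Prop.~3]{AK}).

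\begin{prop} Let $f$ be a switching function. If $u(t)$ maximizes $f(t)w-\|w\|$ on $U$ for almost all $t\in[0,T]$, then $u$ is optimal for the initial state (2). The pair $(A,B)$ has the uniqueness property if and only if it has no singular co-vectors.
\end{prop}

\noindent{\bf Proof.} All controls which satisfy (2) give the same value $-\xi x_0$ to $\int_0^Tf(t)u(t)\,dt$. This implies the first statement.

Let $\mu$ be the optimal cost for $x_0\in\A_T$. Then $(-x_0,\mu)$ is a boundary point of the convex set
$$
\left\{\Bigl(\int_0^Te^{-tA}Bu(t)\,dt,\ c\Bigr): u\in\U,\ c\ge J(u)\right\}.
$$
A supporting hyperplane gives $(\xi,\nu)\ne0$, $\nu\ge0$, such that every optimal control maximizes $\int_0^T(f(t)u(t)-\nu\|u(t)\|)\,dt$ on $\U$. Hence it maximizes the integrand almost everywhere. If $\nu=0$, then $f$ has isolated zeros by the Kalman condition, and $u(t)=v(f(t))$. Otherwise we normalize $\nu=1$, and (3) determines $u$ unless $\xi$ is singular.

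Conversely, let $\xi$ be singular. After replacing $\xi$ by a suitable $\xi e^{-\tau A}$, we have $\|f\|_*=1$ on a set $S\subset[0,T]$ of positive measure. Define $u$ by (3), with an arbitrary measurable function $s:S\to[0,1]$. All these controls are optimal. Fixing $x_0$ imposes only $n$ linear conditions on $s$, so infinitely many of them have the same initial state as the one with $s\equiv\frac12$. $\square$

\medskip
In particular, $\det A\ne0$ is necessary for the uniqueness property. Indeed, if $\xi A=0$ and $\xi\ne0$, then $f$ is a non-zero constant and a multiple of $\xi$ is singular.

An {\it exponential polynomial} is a finite sum $\sum_\lambda P_\lambda(t)e^{\lambda t}$, real for real $t$, where the $P_\lambda$ are non-zero polynomials; the numbers $\lambda\in\C$ are its exponents. We call it {\it hyperbolic} if no exponent lies on the imaginary axis; the zero function is included. Two standard facts will be used.
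\begin{itemize}
\item[(E1)] All exponents of an exponential polynomial bounded on $\R$ lie on the imaginary axis. Thus a bounded hyperbolic one is zero.
\item[(E2)] An entire function of order at most 1 without zeros equals $ce^{\lambda t}$ (Hadamard's theorem). If it is real on $\R$, then $c$ and $\lambda$ are real.
\end{itemize}
Components of a switching function are exponential polynomials whose exponents are eigenvalues of $-A$. There are no other restrictions.

\begin{lemma} Any non-zero row $f=(f_1,\ldots,f_m)$ of exponential polynomials is a switching function of a pair $(A,B)$ such that the eigenvalues of $-A$ are the exponents of $f$.
\end{lemma}

\noindent{\bf Proof.} Take as the state space the real linear hull of the $f_j$ and all their derivatives. Set $A=-\frac d{dt}$, $Bu=\sum u_jf_j$, and let $\xi$ be the evaluation at 0. The Kalman condition holds by construction, and $e^{-tA}$ is the translation by $t$. $\square$

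\medskip
From now until the end of Section~4, $\|u\|=(\sum|u_j|^p)^{1/p}$ with $1<p<\infty$. The dual norm is the $\ell^q$-norm, $\frac1p+\frac1q=1$. If $p$ is rational, we write
$$
q=\frac ab,\qquad p=\frac a{a-b},\qquad 0<b<a,\quad \gcd(a,b)=1,
$$
and call $a$ the {\it numerator} of $p$.

\begin{lemma} Let $\det A\ne0$ and let $\xi$ be singular. Then $p$ is rational and $n\ge b+1$. Moreover, the non-zero components of the switching function have the form $f_j=\pm g_j^b$, where the $g_j$ are non-constant entire functions, real on $\R$, and
$$
\sum_jg_j(t)^a=1,\qquad \forall\,t\in\C. \eqno (4)
$$
\end{lemma}

\noindent{\bf Proof.} Discard the components which vanish identically, and let $Z\subset\C$ be the discrete set of zeros of the remaining ones. The function $\sum|f_j|^q$ is analytic on each connected component of $\R\setminus Z$, hence it is identically 1 on one of them, say $I$. Changing signs, we may assume that all $f_j$ are positive on $I$.

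Take $t_0\in I$ and $z\in Z$, and let $k_j\ge0$ be the order of vanishing of $f_j$ at $z$. Consider a loop in $\C\setminus Z$ which goes from $t_0$ to a small circle centered at $z$, makes one turn, and comes back along the same path. Analytic continuation along this loop adds $2\pi ik_j$ to $\log f_j$ and preserves the identity $\sum f_j^q=1$. Therefore
$$
\sum_je^{2\pi iqk_j}f_j(t_0)^q=1=\sum_jf_j(t_0)^q .
$$
The numbers $f_j(t_0)^q$ are positive, and comparison of the real parts gives $qk_j\in\Z$ for all $j$.

The set $Z$ is not empty. Otherwise (E2) gives $f_j=c_je^{\lambda_jt}$, with $\lambda_j\ne0$ since $\det A\ne0$, and $\sum f_j^q$ has a positive second derivative. Hence $q$ is rational and the multiplicity of every zero of every $f_j$ is divisible by $b$. A non-zero solution of a linear equation of order $n$ with constant coefficients has no zeros of multiplicity $n$ or more, so $b\le n-1$.

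The divisibility implies that $f_j$ has an entire $b$-th root $g_j$. We choose it positive on $I$; then it is real on $\R$. It is not constant because $\det A\ne0$. Identity (4) holds on $I$, hence on $\C$. $\square$

\begin{theorem} The pair $(A,B)$ has the uniqueness property for the $\ell^p$-norm in each of the following cases:
\begin{enumerate}
\item $p$ is irrational and $\det A\ne0$;
\item $p$ is rational with even numerator and $A$ is hyperbolic, i.\,e. has no eigenvalues on the imaginary axis;
\item $p\in(1,\infty)$ is arbitrary and the real parts of the eigenvalues of $A$ are all positive or all negative.
\end{enumerate}
In these cases, the norm of an optimal control takes only the values 0 and 1 and has finitely many switches.
\end{theorem}

\noindent{\bf Proof.} Assume that there is a singular co-vector. Lemma~2 applies in all three cases, and it excludes the first one. In the second case, (4) reads $\sum|f_j(t)|^q=1$ for all real $t$, which contradicts (E1). In the third case, all $|g_j|=|f_j|^{1/b}$ tend to 0 at the same end of the real line, which contradicts (4).

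By the proof of Proposition~1, it remains to check that real solutions of $\|f(t)\|_*=1$ do not accumulate at any point $t_0$. On each side of $t_0$ we can write
$$
\sum_j|f_j(t)|^q-1=\sum_l\tau^{\alpha_l}\varphi_l(\tau),\qquad \tau=|t-t_0|,
$$
where the sum is finite, the $\alpha_l\in[0,1)$ are distinct, and the $\varphi_l$ are analytic at 0. Not all $\varphi_l$ are zero, since there are no singular co-vectors. The non-zero terms have distinct orders as $\tau\to0$, so one of them dominates. $\square$

\medskip
We now show that the restrictions on $p$ in the first two cases are necessary. For even numerators, a classical trigonometric identity is enough (see \cite{Re}); for $p=2$ we recover the planar rotation of \cite{AK}.

\begin{prop} Let $p$ have even numerator $a$. There is a pair with $n=b+1$, $m=\frac a2+1$ and $\det A\ne0$ which does not have the uniqueness property.
\end{prop}

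\noindent{\bf Proof.} Set $g_j(t)=c\cos(t+\frac{\pi j}m)$, $j=1,\ldots,m$. The function $\cos^at$ is a combination of $e^{2ikt}$ with $|k|<m$. Hence $\sum g_j^a$ is constant, and it equals 1 for a suitable $c>0$. Then $f_j=g_j^b$ satisfy $\sum|f_j|^q\equiv1$. Since $b$ is odd, their exponents are $\pm i,\pm3i,\ldots,\pm bi$. We apply Lemma~1 and Proposition~1. $\square$

\medskip
If $a$ is odd, a solution of (4) may be unbounded on $\R$ and still give an arc on the dual unit sphere. What we need is an interval where all $g_j$ are positive, and the absence of constant terms in the $g_j^b$. Both are provided by the next lemma. Here $[y^k]F$ denotes the coefficient of $y^k$ in a polynomial $F$.

\begin{lemma} Let $a$ be odd and $0<b<a$. There are real polynomials $h_1,\ldots,h_m$ of degree at most 2, with $m\le2(a+b)$, such that all $h_j(1)$ are positive and
$$
\sum_jh_j(y)^a=y,\qquad \sum_jh_j(0)^{a-b}\,[y^k]h_j^b\ne0,\quad k=1,\ldots,2b. \eqno (5)
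$$
\end{lemma}

\noindent{\bf Proof.} See Appendix~A.

\begin{theorem} Let $p$ have odd numerator $a$, let $n=2b+1$, and let $A$ be the hyperbolic matrix
$$
A=\mathrm{diag}(b,\ b-a,\ b-2a,\ \ldots,\ b-2ab).
$$
There is a matrix $B$ with at most $2(a+b)$ columns such that $(A,B)$ satisfies the Kalman condition and the following holds. For every sufficiently small $T>0$, each $x_0$ from a non-empty open subset of $\R^n$ has an infinite-dimensional family of optimal controls with $0<\|u(t)\|<1$ on $[0,T]$.
\end{theorem}

\noindent{\bf Proof.} We number the coordinates by $k=0,\ldots,2b$ and set $B_{kj}=[y^k]h_j^b$, with $h_j$ from Lemma~3. By (5), the rows $1,\ldots,2b$ of $B$ are non-zero. Also some $h_j(0)\ne0$, so the row 0 is non-zero. As the eigenvalues of $A$ are distinct, the Kalman condition holds.

The switching function of $\xi=(1,\ldots,1)$ is
$$
f_j(t)=e^{-bt}h_j(y)^b,\qquad y=e^{at}.
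$$
Let $T$ be so small that all $h_j(e^{at})$ are positive in a neighborhood of $[0,T]$. In this neighborhood, $\sum f_j^q=y^{-1}\sum h_j(y)^a=1$, and the vector $V(t)=v(f(t))$ has components
$$
V_j(t)=f_j(t)^{q-1}=e^{-(a-b)t}h_j(y)^{a-b}.
$$
Apply Proposition~1 to the co-vector $\xi e^{-\tau A}$, with $|\tau|$ small. We see that any control $s(t)V(t+\tau)$, $0\le s(t)\le1$, is optimal for the initial state
$$
X(s,\tau)=-\int_0^Ts(t)e^{-tA}BV(t+\tau)\,dt.
$$
Let us show that $X$ is a submersion at $s\equiv\frac12$, $\tau=0$.

The image of the derivative with respect to $s\in L^\infty([0,T])$ is the subspace $W=span\{e^{-tA}BV(t):0\le t\le T\}$. The $k$-th coordinate of $e^{-tA}BV(t)$ equals
$$
y^{k-1}\sum_jB_{kj}h_j(y)^{a-b}.
$$
For $k=1,\ldots,2b$, this polynomial vanishes at $y=0$ to order exactly $k-1$, by (5). Hence these $2b$ coordinates are linearly independent functions, and $\dim W\ge n-1$. On the other hand,
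$$
\xi Ae^{-tA}BV(t)=-\dot f(t)V(t)=-\frac1q\,\frac d{dt}\sum_jf_j^q=0.
$$
Thus $W$ is the kernel of $\xi A$. The derivative with respect to $\tau$ is transversal to this kernel, because $f$ is not constant:
$$
\xi A\,\frac{\partial X}{\partial\tau}\Bigl(\frac12,0\Bigr)=\frac12\int_0^T\dot f\,\dot V\,dt=\frac{q-1}2\int_0^T\sum_jf_j^{q-2}\dot f_j^2\,dt>0.
$$

It follows that the states $X(s,\tau)$ with $\frac14\le s\le\frac34$ and $|\tau|$ small cover a non-empty open set. For each of them, we may add to $s$ any small element of the kernel of $X(\cdot,\tau)$, and this kernel has finite codimension in $L^\infty([0,T])$. $\square$

\begin{corollary} Consider the $\ell^p$-norms, $1<p<\infty$, and pairs $(A,B)$ of all dimensions $n,m$.
\begin{enumerate}
\item The condition $\det A\ne0$ implies the uniqueness property if and only if $p$ is irrational.
\item Hyperbolicity of $A$ implies the uniqueness property if and only if $p$ is irrational or has even numerator.
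\end{enumerate}
\end{corollary}
\noindent This is a combination of Theorems 1, 2 and Proposition~2. Thus the uniqueness result \cite[Lemma~2]{AK} is true for $p=\frac43,\sqrt2,4$, and false for a dense set of exponents, including $\frac32$, $3$ and $2+\frac1k$ for every integer $k\ge1$. By Lemma~2, the state dimension is the smallest possible in Proposition~2 and is within a factor of two of the smallest possible in Theorem~2.

\section{Infinite Horizon}

Let $\Ui$ be the set of integrable maps $[0,\infty)\to U$. Given $x_0\in\A_\infty=\bigcup_{T>0}\A_T$, we minimize $\int_0^\infty\|u(t)\|\,dt$ over those $u\in\Ui$ whose trajectory tends to the origin. The next result is \cite[Th.~3]{AK} for $p=2$, and we borrow from there the reduction to the unstable subspace. It applies in particular to the systems of Theorem~2.

\begin{theorem} Let $A$ be hyperbolic and $1<p<\infty$. For any $x_0\in\A_\infty$, the infinite horizon problem with the $\ell^p$-norm has exactly one optimal control, and this control has compact support.
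\end{theorem}

\noindent{\bf Proof.} Let $x\mapsto x^+$ be the projection onto the unstable subspace $E^+$ of $A$ along the stable one, and $B^+u=(Bu)^+$. For any $u\in\Ui$, the stable component of the trajectory tends to 0. If $x(t)^+\to0$, then $e^{-tA}x(t)^+\to0$, i.\,e.
$$
x_0^+=-\int_0^\infty e^{-tA}B^+u(t)\,dt. \eqno (6)
$$
Conversely, (6) gives $x(t)^+=-\int_t^\infty e^{(t-\tau)A}B^+u(\tau)\,d\tau\to0$. Thus (6) is the only constraint. If $E^+=0$, the solution is $u=0$. In general, the kernel $e^{-tA}B^+$ is integrable, so a weak-$*$ limit point of a minimizing sequence is an optimal control.

The pair $(A|_{E^+},B^+)$ satisfies the Kalman condition. The separation argument of Proposition~1, applied to (6), gives $(\xi,\nu)\ne0$, $\nu\ge0$, such that every optimal control maximizes $f(t)w-\nu\|w\|$ for almost all $t\ge0$, where $f(t)=\xi e^{-tA}B^+$. The case $\nu=0$ would give $\|u(t)\|\equiv1$, which is not integrable. So we may take $\nu=1$. By the third case of Theorem~1, $\xi$ is not singular, and (3) determines $u$. Since $f(t)\to0$, we have $u(t)=0$ for large $t$. $\square$

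\section{Systems with Few Inputs}

Our examples use more and more inputs as the numerator grows. This cannot be avoided, because of the following theorem of value distribution theory (see \cite{To,Hay} and the survey \cite{GH}).
\begin{itemize}
\item[(F)] If $k$ non-constant entire functions satisfy $g_1^a+\cdots+g_k^a\equiv1$ for an integer $a\ge2$, then $a\le k^2-k$.
\end{itemize}

\begin{theorem} Let $\det A\ne0$ and $1<p<\infty$. If $(A,B)$ does not have the uniqueness property for the $\ell^p$-norm, then $p$ is rational and its numerator is at most $m^2-m$. Thus, for each $m$ and all $p$ outside a finite set depending only on $m$, the uniqueness property is equivalent to $\det A\ne0$.
\end{theorem}

\noindent{\bf Proof.} Proposition~1 and Lemma~2 give identity (4) with at most $m$ terms, and we apply (F). Only finitely many fractions $p>1$ have a given numerator. $\square$

\subsection{Two inputs}

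\begin{corollary} Let $m=2$ and $1<p<\infty$. The condition $\det A\ne0$ implies the uniqueness property if and only if $p\ne2$. Hyperbolicity implies it for every $p$.
\end{corollary}
\noindent Here the bound $a\le2$ leaves only $p=2$, which is covered by Proposition~2 and Theorem~1.

\subsection{Three inputs}

\begin{prop} Let $m=3$. For $p=\frac32$ and $p=3$ there are pairs with hyperbolic $A$ which do not have the uniqueness property. Hyperbolicity implies this property for all other $p\in(1,\infty)$, with the possible exception of $p=\frac54,\frac53,\frac52,5$.
\end{prop}

\noindent{\bf Proof.} By Theorems 1 and 4, a counter-example requires $a=3$ or $a=5$. For $a=3$ we use Mahler's identity \cite{Mah}:
$$
g_1^3+g_2^3+g_3^3=1,\qquad g_1=\frac{y^4}9,\quad g_2=y-\frac{y^4}9,\quad g_3=1-\frac{y^3}3.
$$
The three terms are positive for $0<y<1$. By Lemma~1 and Proposition~1, it is enough to find $y(t)$ which takes a value in $(0,1)$ and makes all $f_j=g_j^b$ hyperbolic. We take $y(t)$ with integer exponents congruent to 2 modulo 3. Then the exponents of $g_1^b$ and $g_2^b$ are congruent to $2b$, hence non-zero, and only the constant term of $g_3^b$ has to be checked.

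If $p=\frac32$, then $b=1$. Set $y=e^{2t}-e^{-t}$; it belongs to $(0,1)$ for small $t>0$. The constant term of $y^3$ is 3, so that of $g_3$ is 0.

If $p=3$, then $b=2$. Set $y=\frac32e^{5t}-e^{-t}$, so that $y(0)=\frac12$. The constant terms of $y^3$ and $y^6$ are $0$ and $-9$. Hence $g_3^2=1-\frac23y^3+\frac19y^6$ has constant term 0. $\square$

\medskip
We do not know whether the four exponents with numerator 5 admit counter-examples with three inputs.

\section{Semialgebraic Norms}

In this section a norm is given by a description of its unit ball as a Boolean combination of polynomial inequalities with rational coefficients. The $\ell^p$-norms with rational $p$ are of this kind.

\begin{theorem} There is an integer $m$ for which no algorithm decides, given a strictly convex semialgebraic norm on $\R^m$, whether all pairs $(A,B)$ with $m$ inputs and hyperbolic $A$ have the uniqueness property.
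\end{theorem}

\noindent{\bf Proof.} By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an $r$ such that the existence of an integer zero of $P\in\Z[k_1,\ldots,k_r]$ is undecidable. Given $P$, we construct a norm on $\R^m$, $m=10r+6$, for which a hyperbolic counter-example exists exactly when $P$ has an integer zero.

We first encode $P$ by equations for hyperbolic functions. Integers are recovered from the units of the ring, an idea of Denef \cite{De} (see \cite{Pa} for Laurent polynomials), and constants are singled out by a curve of positive genus, as in \cite{CG}. The additional requirement here is that the solution should pass through a point which does not depend on the zero of $P$. Below, $|\cdot|$ is the Euclidean norm and $y^0=(2,\frac12,1,1,0,\ldots,0)\in\R^{m-1}$.

\begin{lemma} One can compute from $P$ polynomials $Q_1,\ldots,Q_N$ on $\R^{m-1}$, with integer coefficients, which have the following properties.
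\begin{enumerate}
\item If a row $y(t)$ of hyperbolic exponential polynomials annihilates all $Q_l$, then $P$ has an integer zero.
\item If $P$ has an integer zero, then there is such a row with $y(0)=y^0$ and with $|y(t)|^2-16$ hyperbolic.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of the lemma.} Consider the equations $P(k_1,\ldots,k_r)=0$ and
$$
w_jw_j^-=1,\quad k_j^3+\kappa_j^3=1,\quad w_j=1+k_j(\alpha-1)+\rho_j(\alpha-1)^2,\qquad j=1,\ldots,r. \eqno (7)
$$
Denote the unknowns $w_j,w_j^-,k_j,\kappa_j,\rho_j$ by $X_1,\ldots,X_{5r}$. The coordinates on $\R^{m-1}$ are
$$
y=(\alpha,\alpha^-,\beta,\beta^-,\varphi,Y_1,\ldots,Y_{5r},Z_1,\ldots,Z_{5r}),
$$
and we set $\sigma=\beta(\alpha-2)$. The polynomials $Q_l$ are $\alpha\alpha^--1$, $\beta\beta^--1$, all $Y_j^2-\sigma Z_j$, and those obtained from $P=0$ and (7) by substituting $X_j=Y_j/\sigma$ and clearing the powers of $\sigma$ from the denominators. The variable $\varphi$ does not occur in them.

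Let $y(t)$ be a hyperbolic solution. Then $\alpha$ and $\beta$ have no complex zeros, and $\alpha=ce^{\lambda t}$ with $c,\lambda\ne0$ by (E2). Hence all zeros of $\sigma$ are simple. The equation $Y_j^2=\sigma Z_j$ shows that $Y_j$ vanishes at these zeros. So $X_j=Y_j/\sigma$ is entire, and it has order at most 1 as a quotient of two such functions. These functions satisfy $P=0$ and (7). By (F), $k_j$ is constant; by (E2), $w_j=c_je^{\lambda_jt}$. The function $\alpha-1$ vanishes on a progression $t_0+\frac{2\pi i}\lambda\Z$, and $w_j=1$ there. Hence $\lambda_j/\lambda\in\Z$. Differentiating the last equation of (7) at $t_0$, we get $\lambda_j=k_j\lambda$. Thus all $k_j$ are integers.

Conversely, let $(k_1,\ldots,k_r)$ be an integer zero of $P$. With $w_j=\alpha^{k_j}$, system (7) has a solution in which all $X_j$ are real Laurent polynomials in $\alpha$. We set
$$
\alpha=2e^t,\quad \beta=e^{\sqrt2t},\quad \varphi=2(e^t+e^{-t}-e^{2t}-e^{-2t}),\quad Y_j=\sigma X_j,\quad Z_j=\sigma X_j^2,
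$$
and $\alpha^-=1/\alpha$, $\beta^-=1/\beta$. Then all $Q_l$ vanish, and $y(0)=y^0$ since $\sigma(0)=0$. The exponents of $Y_j,Z_j$ lie in $\sqrt2+\Z$, and those of their squares lie in $2\sqrt2+\Z$. So $y(t)$ is hyperbolic, $|y(t)|^2$ has real exponents, and its constant term is that of $\varphi^2$, namely 16. $\square$

\medskip
Now we construct the dual unit ball. For $\zeta=(y,z)\in\R^{m-1}\times\R$, set
$$
M(\zeta)=50+|y|^2-z,\qquad G(\zeta)=M(\zeta)^2-50^2+\e(1+|\zeta|^2)\sum_lQ_l(y)^2.
$$
Let $\zeta^0=(y^0,|y^0|^2-16)=(y^0,-\frac{39}4)$; then $|\zeta^0|<11$ and $M(-\zeta^0)=46.5$. On the ball $|\zeta|\le45$ we have $M\ge5$, so the Hessian $2(dM)^2+4M|dy|^2$ of $M^2$ is positive definite there. Hence, for small $\e>0$, the function $G$ is convex on this ball, $G(0)<1$ and $G(-\zeta^0)<0$. Tarski's decision procedure allows us to find a rational $\e$ with these properties. We put $\gamma=66^2-50^2=1856$, $c_+=\max(c,0)$, and
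$$
\Psi(\zeta)=G(\zeta)_+^2+G(-\zeta)_+^2+(|\zeta|^2-121)_+^2,\qquad K=\{\zeta:\Psi(\zeta)\le\gamma^2\}.
$$
On $K$ we have $|\zeta|^2\le121+\gamma<45^2$. The function $\Psi$ is even, of class $C^1$, and convex on the ball $|\zeta|\le45$; also $\Psi(0)<\gamma^2$. Therefore $K$ is a symmetric convex body with the $C^1$ boundary $\{\Psi=\gamma^2\}$. It follows that $\|u\|=\max_{\zeta\in K}\zeta u$ is a strictly convex norm whose dual unit ball is $K$. Its semialgebraic description is obtained by elimination of quantifiers.

Assume that $P$ has an integer zero. Take $y(t)$ from the second statement of Lemma~4 and set $f(t)=(y(t),|y(t)|^2-16)$. This row is hyperbolic, $f(0)=\zeta^0$ and $G(f(t))\equiv\gamma$. The other two terms of $\Psi(f(t))$ vanish near $t=0$, so $\|f(t)\|_*=1$ there. Lemma~1 and Proposition~1 give a hyperbolic pair without the uniqueness property.

Assume, conversely, that such a pair exists. Then there is a hyperbolic row $f(t)=(y(t),z(t))$ with $\Psi(f(t))=\gamma^2$ on a set of positive measure; in particular, $f\not\equiv0$. The three analytic functions
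$$
G(f(t)),\qquad G(-f(t)),\qquad |f(t)|^2-121
$$
have locally constant signs outside a discrete set. Hence the sum of the squares of some of them equals $\gamma^2$ on a set of positive measure, and therefore on all of $\R$. So one of the three functions is bounded on $\R$. By (E1) it is not the third one. Replacing $f$ by $-f$ if necessary, we may assume that it is the first.

Then all $Q_l(y(t))$ and all $f_j(t)Q_l(y(t))$ are bounded. By (E1), the exponents of $Q_l(y(t))$ lie on the imaginary axis. Hence the products $f_j(t)Q_l(y(t))$ are hyperbolic, and they vanish by (E1). Since some $f_j\not\equiv0$, we obtain $Q_l(y(t))\equiv0$ for all $l$. By Lemma~4, $P$ has an integer zero. $\square$

\section{Conclusion}

For the $\ell^p$-norms with $1<p<\infty$ and systems of unrestricted dimensions, we have found all exponents for which invertibility or hyperbolicity of the drift guarantees uniqueness of finite horizon optimal controls. The infinite horizon problem for a hyperbolic drift has a unique solution for each of these norms. Among strictly convex semialgebraic norms, those for which hyperbolicity guarantees finite horizon uniqueness cannot be recognized by an algorithm. The least number of inputs in a hyperbolic counter-example with odd numerator $a$ lies between $\sqrt a$ and $4a$; its order of growth remains open.

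\section*{Appendix}

\subsection*{A\quad Proof of Lemma~3}

Let $H$ be the set of real polynomials $h(y)$ of degree at most 2 with $h(1)>0$.

\medskip
\noindent\underline{Sums of powers.} We claim that any real polynomial $F$ of degree at most $2a$ with $F(1)>0$ is a finite sum of $a$-th powers of elements of $H$. Use the variable $s=y-1$. Positive factors can be absorbed into the powers. So it is enough to show that the convex hull of the polynomials
$$
h^a,\qquad h=1+\alpha s+\beta s^2,\quad \alpha,\beta\in\R,
$$
is the whole affine space of polynomials in $s$ of degree at most $2a$ with constant term 1.

If it is not, then it lies in a half-space. This means that a functional $\sum_{k=1}^rl_k[s^k]h^a$, with $1\le r\le2a$ and $l_r\ne0$, is bounded from below. Replace $h(s)$ by $h(Rs)$, divide by $R^r$ and let $R\to+\infty$. We obtain $l_r[s^r]h^a\ge0$ for all $\alpha,\beta$. To get a contradiction, we show that $[s^r]h^a$ takes both signs.

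For $r=2a$ this coefficient is $\beta^a$, and $a$ is odd. For $r<2a$, take
$$
h(s)=\frac{1-(\tau+s)^2}{1-\tau^2},\quad |\tau|<1;\qquad\text{then}\quad [s^r]h^a=\frac{L^{(r)}(\tau)}{r!\,L(\tau)},\quad L(\tau)=(1-\tau^2)^a.
$$
The non-constant polynomial $L^{(r-1)}$ has two distinct zeros in $[-1,1]$. If $r\le a$, these are $\pm1$. If $r>a$, Rolle's theorem gives $a$ distinct zeros of $L^{(a)}$ in $(-1,1)$, and then $2a-r+1\ge2$ distinct zeros of $L^{(r-1)}$. Between two zeros of $L^{(r-1)}$, its derivative $L^{(r)}$ takes both signs. The claim is proved.

\medskip
\noindent\underline{Linear independence.} We return to the variable $y$. For $h=\eta_0+\eta_1y+\eta_2y^2$, define the following forms of degree $a$ in $(\eta_0,\eta_1,\eta_2)$:
$$
c_k(h)=[y^k]h^a,\qquad d_k(h)=\eta_0^{a-b}[y^k]h^b.
$$
Then $d_1=\frac bac_1$. Let us show that the $2(a+b)$ forms $c_0,\ldots,c_{2a},d_2,\ldots,d_{2b}$ are linearly independent.

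The substitution $y\mapsto Ry$ multiplies $c_k$ and $d_k$ by $R^k$. So we only have to check that $d_k$ is not a multiple of $c_k$ for $2\le k\le2b$. For $\frac k2\le l\le k$, the coefficients of the monomial $\eta_0^{a-l}\eta_1^{2l-k}\eta_2^{k-l}$ in $c_k$ and $d_k$ are, respectively,
$$
\binom al\binom l{k-l}\qquad\text{and}\qquad\binom bl\binom l{k-l}.
$$
Let $l_0=\lceil k/2\rceil$; then $l_0\le b$ and $l_0+1\le\min(k,a)$. The ratio $\binom bl/\binom al$ is positive at $l=l_0$, and it is multiplied by $\frac{b-l_0}{a-l_0}<1$ when we pass to $l=l_0+1$. This proves the independence.

\medskip
\noindent\underline{Choice of the polynomials.} The forms remain independent on the open set $H$. Hence there are $\chi_1,\ldots,\chi_N\in H$ and real numbers $\theta_1,\ldots,\theta_N$ such that
$$
\sum_l\theta_l\chi_l^a=0,\qquad \sum_l\theta_ld_k(\chi_l)=1,\quad k=2,\ldots,2b.
$$
For small $\delta>0$, the polynomial $y-\delta\sum\chi_l^a$ is positive at $y=1$. By the claim, it equals $\sum\psi_j^a$ with $\psi_j\in H$. Thus
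$$
y=\sum_j\psi_j^a+\sum_l(\delta+\e\theta_l)\chi_l^a,
$$
where the weights are positive for small $|\e|$. We absorb them into the $\chi_l$ and obtain $y=\sum h_j^a$ with $h_j\in H$. For $2\le k\le2b$, the sum $\sum_jd_k(h_j)$ is an affine function of $\e$ with slope 1, so we may choose $\e$ for which all these sums are non-zero.

By Carath\'eodory's theorem for cones, the vector
$$
\sum_j(c_0,\ldots,c_{2a},d_2,\ldots,d_{2b})(h_j)\in\R^{2(a+b)}
$$
is a positive combination of at most $2(a+b)$ of its summands. Absorbing the weights once more, we get $m\le2(a+b)$. Finally, $\sum_jd_1(h_j)=\frac ba\sum_jc_1(h_j)=\frac ba\ne0$, and (5) is proved. $\square$

\end{document}
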